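# Telehealth Threshold Policies: When a Longer Queue Calls for More Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Lewis and Pender model a telehealth clinic as a two-stage exponential clearing system. After triage, each of $N$ nurse practitioners (NPs) either treats the patient alone or collaborates with one of $C$ general physicians (GPs). Suppose that collaboration is optional, cheaper per service, and no faster than independent care. The natural conjecture is that an optimal policy collaborates only below a threshold in the upstream queue length.

We prove the conjecture for $N\le C$ and give the optimal policy explicitly. For every $C$ and every $N\ge C+3$, we construct parameters at which it fails. With enough NPs and suitable costs, it fails for every $C$ and every choice of service rates in this regime. The failure has unbounded size: a longer upstream queue can turn rejection into acceptance at arbitrarily many positions of the GP queue.

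For fast independent care we find the exact boundary in the holding costs. If waiting upstream costs at least as much per unit time as waiting for a GP, the conjecture holds at every staffing level once independent care is sufficiently fast, its cost per service being fixed. For every smaller cost ratio, this is false.

## 1 Introduction

In the clinic studied by Lu, Lewis and Pender (2026a), hereafter LLP, an NP stays with one patient through triage and treatment. Asking for a GP lowers the cost of treatment. However, the NP may have to queue for the GP, and cannot take the next patient in the meantime.

When independent care is faster, LLP show that it is optimal for all sufficiently long upstream queues. They raise the conjecture that the optimal action changes only once as the queue grows, and their experiments support it. They also show that the relevant value difference need not be monotone, so the usual method of proof is unavailable. Their example does not change the sign of that difference.

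This paper asks how far their long-queue theorem can be strengthened toward a threshold theorem. We prove two such strengthenings and construct examples that limit further ones.

The examples share one mechanism. A pair waiting for a GP insures against GP idleness, at the price of a holding cost. If nobody is waiting upstream, that is the whole trade-off. Otherwise, an NP who treats the patient alone soon draws another patient into triage, and that patient is also likely to find the GPs busy. When upstream waiting is cheap, tying up the NP is therefore a benefit.

Section 2 states the model and results. Section 3 builds the examples, Section 4 computes a small one, and Section 5 concludes. Appendix A proves the supporting results.

### 1.1 Managerial insights

- **Ample GP capacity permits an exact rule.** An NP can compare the two options as if all later patients will receive collaborative care.
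- **A longer queue need not discourage collaboration.** With scarce GPs and cheap upstream waiting, it can justify a longer GP queue.
- **Service speeds alone do not determine the policy's shape.** Staffing and the relative costs of the two queues also matter.

### 1.2 Literature review

The closest work is LLP and its two companions. As summarized in LLP, Lu, Pender and Lewis (2026) treat two NPs and one GP. Lu, Lewis and Pender (2026b) treat instantaneous triage, where the value difference is monotone in the queue length in our regime. With triage, LLP give only a long-queue conclusion when independent care is strictly faster, even if $N\le C$.

Threshold optimality for servers of different speeds goes back to Lin and Kumar (1984). Wang et al. (2026) extend it to one fast and two identical slow servers. Hassin and Wang (2022) find non-threshold optimal policies numerically in a different closed network.

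Our limit of fast independent care is an admission problem in the tradition of Naor (1969), with finitely many customers and sources. The induction we apply to it follows the method surveyed by Stidham (1985). The look-ahead rule is suggested by the monotone case of optimal stopping (Chow, Robbins and Siegmund, 1971). Here collaboration does not stop the process, so an additional comparison is needed. The span contraction used for long queues is standard (Puterman, 2014).

## 2 Model Description and Main Results

We use the model of LLP without mandatory consultations, and write $N=C^p$, $C=C^G$ and $M=N-C$. Stations 0, 1 and 2 are triage, independent care and collaborative care. Station $s$ has exponential service rate $\mu_s>0$ and holding cost $h_s>0$. There are no arrivals, and a free NP takes a waiting patient immediately.

In state $(i,j,k,\ell)$, there are $i$ patients waiting upstream, $j$ in triage, $k$ at Station 1 and $\ell$ at Station 2. We have $j+k+\ell\le N$, with equality if $i\ge1$. Put
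$$d(j,k,\ell)=j\mu_0+k\mu_1+\min\{\ell,C\}\mu_2 .$$
For $i\ge1$, the minimum expected clearing cost $v$ satisfies
$$
\begin{aligned}
d(j,k,\ell)\,v(i,j,k,\ell)={}&(i+j)h_0+kh_1+\ell h_2\\
&+j\mu_0\min\{v(i,j-1,k+1,\ell),\,v(i,j-1,k,\ell+1)\}\\
&+k\mu_1v(i-1,j+1,k-1,\ell)\\
&+\min\{\ell,C\}\mu_2v(i-1,j+1,k,\ell-1).
\end{aligned}\tag{2.1}
$$
For $i=0$, a departure leaves $i$ and $j$ unchanged, and $v(0,0,0,0)=0$. The recursion is finite, so each value is continuous in the parameters, including at $h_0=0$.

At a triage completion, collaboration is optimal if and only if
$$D(i,j,k,\ell):=v(i,j-1,k+1,\ell)-v(i,j-1,k,\ell+1)\ge0 .$$
Let $R=h_1/\mu_1$ and $b=R-h_2/\mu_2$. The following holds throughout.

**Assumption 2.1.** $\mu_1\ge\mu_2$ and $b>0$.

A *threshold policy* collaborates, for each $(j,k,\ell)$, exactly when $i$ is below some threshold, possibly zero or infinite. A *reversal* at $(j,k,\ell)$ is a pair $i<i'$ with
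$$D(i,j,k,\ell)<0<D(i',j,k,\ell).$$
Some threshold policy is optimal from all states if and only if there is no reversal.

### 2.1 Main results

Consider a single NP with unlimited patients who starts at Station $s$, collaborates at every later decision, and never waits for a GP. Let $Z_s(t)$ count this NP's departures by time $t$. For $x=(x_0,x_1,x_2)$, let $Z_x$ be a sum of independent such processes, with $x_s$ copies of $Z_s$. With $x=(j-1,k,\ell)$ and all processes independent, define
$$
D^c(i,j,k,\ell)=b-h_0\int_0^\infty \mathbb E\Big[(i-Z_x(t)-Z_2(t))^+-(i-Z_x(t)-Z_1(t))^+\Big]dt. \tag{2.2}
$$

**Theorem 2.1 (ample GPs).** *If $N\le C$, it is optimal to collaborate exactly when $D^c\ge0$. This is a threshold policy. Once it collaborates, it does so at every later decision.*

*Proof.* Apply Proposition 2.6. ∎

**Theorem 2.2 (staffing).** *For every $C\ge1$ and $N\ge C+3$, there is a nonempty open set of rates and costs on which*
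$$D(0,M,0,C)<0<D(1,M,0,C). \tag{2.3}$$

*Proof.* Section 3.1 verifies the hypotheses of Proposition 2.9. ∎

**Theorem 2.3 (holding costs).** *Let $\mu_1$ vary with $h_1=R\mu_1$, keeping $R$ and the other parameters fixed.*

1. *If $h_0\ge h_2$, a threshold policy is optimal for all sufficiently large $\mu_1$.*
2. *If $h_0<h_2$, fix any $C$ and any $\mu_0,\mu_2$ with $h_0/h_2<\mu_0/\mu_2<1$. For every sufficiently large $N$, there is an $R$ such that (2.3) holds for all sufficiently large $\mu_1$.*

*Proof.* For Statement 1, Theorem 2.1 lets us assume $C<N$. By Proposition 2.8(2), all reversals lie in a bounded range of $i$ that does not depend on $\mu_1\ge2\mu_2$. By Propositions 2.7 and 2.8(1), $D$ converges there to a sequence that is nonincreasing in $i$ and has at most one zero. Thus, for each $i<i'$, the limit is positive at $i$ or negative at $i'$. This excludes reversals for large $\mu_1$. Statement 2 is proved in Section 3.2. ∎

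**Theorem 2.4 (service rates).** *Fix $C$, $h_2$ and any rates with $\mu_1\ge\mu_2$. Choose*
$$\frac{\mu_0}{\mu_0+\mu_2}<\beta<\min\Big\{1,\frac{\mu_0}{\mu_2}\Big\},$$
*and set $h_1$ so that $b=\beta Mh_2/(C\mu_2)$. For every sufficiently large $N$, and then every sufficiently small $h_0>0$, there is a reversal at $(M,0,C)$.*

**Theorem 2.5 (size of a reversal).** *For every $q\ge1$, there are a clinic with $N=2C$ and a queue length $i'$ such that*
$$D(0,N-\ell,0,\ell)<0<D(i',N-\ell,0,\ell)\qquad\text{for }\ell=C,\dots,C+q-1 .$$

*Proof of Theorems 2.4 and 2.5.* Sections 3.3 and 3.4 combine Propositions 2.10 and 2.11. ∎

In Theorem 2.5, an NP refuses even the first place in the GP queue when $i=0$, but accepts the $q$th place when $i=i'$.

**Table 2.1.** Does the restriction guarantee an optimal threshold policy?

| Restriction, besides Assumption 2.1 | Answer | Theorem |
|---|---|---|
| $N\le C$ | Yes | 2.1 |
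| Any given staffing with $N\ge C+3$ | No | 2.2 |
| $h_0\ge h_2$, with $\mu_1$ large at fixed $R$ | Yes | 2.3(1) |
| Any given $h_0/h_2<1$, with $\mu_1$ large at fixed $R$ | No | 2.3(2) |
| Any given $C$ and service rates | No | 2.4 |

### 2.2 Supporting results

**Proposition 2.6.** *Suppose $N\le C$.*

1. *$D^c$ is nonincreasing in $i$. If it is nonnegative at one decision, it is nonnegative at all later decisions, under any policy.*
2. *If $D^c\ge0$, then $D=D^c$. If $D^c<0$, then $D\le0$.*

For the remaining results, assume $C<N$ and choose units so that
$$h_2=1,\qquad C\mu_2=1 .$$
Then $b=R-C$, and Station 2 has departure rate $\gamma_\ell=\min\{\ell,C\}/C$. Write $a^-=\max\{-a,0\}$.

If independent care is instantaneous, the state reduces to $\ell$ and the number $n=i+j$ of patients not yet routed. Define $V_0(0)=0$ and
$$
0=h_0n+\ell+\min\{n,N-\ell\}\mu_0\,[W_n(\ell)-V_n(\ell)]+\gamma_\ell[V_n(\ell-1)-V_n(\ell)], \tag{2.4}
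$$
where $W_n(\ell)=\min\{R+V_{n-1}(\ell),V_{n-1}(\ell+1)\}$. Terms with zero coefficient are always omitted. For $0\le\ell<N$, put
$$
z_n(\ell)=R+V_n(\ell)-V_n(\ell+1),\qquad \hat z_n(\ell)=z_{n-1}(\ell+1)^+-z_{n-1}(\ell)^- .
$$
Let $r_\ell=b/C$ for $\ell<C$, and $r_\ell=-1$ otherwise.

**Proposition 2.7.** *We have $D(0,j,k,\ell)=z_{j-1}(\ell)$. As $\mu_1\to\infty$ with $R$ fixed, $D(i,j,k,\ell)\to z_{i+j-1}(\ell)$. With $j'=\min\{n,N-\ell-1\}$,*
$$
(j'\mu_0+\gamma_{\ell+1})z_n(\ell)=r_\ell+\gamma_\ell z_n(\ell-1)+j'\mu_0\hat z_n(\ell)-m_n(\ell), \tag{2.5}
$$
*where*
$$
m_n(\ell)=\mathbb I\{n+\ell\ge N\}\,\frac{h_0n+\ell+\gamma_\ell\,(z_n(\ell-1)-R)}{N-\ell}.
$$
*In particular, $z_n(\ell)$ does not depend on $h_0$ when $n+\ell<N$.*

**Proposition 2.8.**

1. *If $h_0\ge1$, each sequence $n\mapsto z_n(\ell)$ is nonincreasing and has at most one zero.*
2. *With $R$ and the other parameters fixed, there is an $i_0$ such that $D<0$ whenever $i\ge i_0$ and $\mu_1\ge2\mu_2$.*

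**Proposition 2.9.** *Suppose $z_{M-1}(C)$ vanishes at $R=R^*$ and is negative for $R$ just below $R^*$. Suppose also that, at $R^*$,*
$$(M-1)z_M(C-1)>N-R^*+h_0M. \tag{2.6}$$
*Then, for each $R$ just below $R^*$, (2.3) holds for all sufficiently large $\mu_1$.*

**Proposition 2.10 (empty upstream queue).** *Consider a sequence of clinics with $M\to\infty$, $\mu_0$ bounded, $M\mu_0\to\Lambda\in(1,\infty]$ and $b/M\to\beta$. Assume*
$$0<\beta<1-e^{-\Lambda\beta},\qquad \limsup\frac{R}{CM\mu_0}<1 .$$
*For each fixed integer $s\ge0$, eventually $D(0,M-s,0,C+s)<0$.*

Next, fix $1\le q<M$. Let $\sigma$ be the stationary law of the clinic with unlimited patients under the rule "collaborate if and only if $\ell<C+q$". Let $\pi^K$ be the law on $\{0,\dots,K\}$ given by
$$\pi^K(\ell)\propto\prod_{s=1}^{\ell}\frac{(N-s+1)\mu_0}{\gamma_s}.$$
Write $I_\sigma$ and $I_K$ for the mean of $(C-\ell)^+$ under these laws. Set
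$$A=N-R+\frac1{\mu_1},\qquad B=M+\frac1{\mu_1},\qquad \Theta=\frac{R-1/\mu_1}{C}.$$

**Proposition 2.11 (long upstream queue).**

1. *Take $h_0=0$ and $C<R<N$. Suppose that, for $K=C,\dots,C+q-1$,*
$$\frac AB(q+I_K)+\Theta I_\sigma\Big(1+\frac{I_K}B\Big)<\Theta I_K\Big(1-\frac qB\Big). \tag{2.7}$$
*Then $D(i,N-\ell,0,\ell)>0$ for all $\ell<C+q$ and all sufficiently large $i$.*
2. *Fix $q$, the ratio $\mu_1/\mu_0$, and $0<\xi<\mu_1/(\mu_0+\mu_1)$. If $\zeta:=1/(\xi M\mu_0)\le1/2$, then, as $M\to\infty$,*
$$I_\sigma\le4\zeta^{q+1}+2C^2e^{-\Omega(M)} .$$

## 3 Design of the Examples

### 3.1 Three more NPs than GPs

Fix $M\ge3$ and let $\varepsilon=1/\mu_0\to0$. Put
$$R=N-a\varepsilon,\qquad a\in[a_0/2,\,2a_0],\qquad a_0=\frac{N-2}{C(M-1)} .$$
All error terms below are uniform in $a$.

For $n+\ell<N$, Lemma A.2 bounds $z_n(\ell)$ and gives $z_0(\ell)=R-\max\{C,\ell+1\}$. By (2.5), $z_n=\hat z_n+O(\varepsilon)$ there when $n\ge1$. Induction gives
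$$z_n(\ell)=N-\max\{C,n+\ell+1\}+O(\varepsilon). \tag{3.1}$$

On the diagonal $n+\ell=N-2$, with $n\ge1$, equation (2.5) therefore reads
$$z_n(\ell)-z_{n-1}(\ell+1)=\frac\varepsilon n\,[r_\ell+2\gamma_\ell-\gamma_{\ell+1}]+O(\varepsilon^2).$$
The bracket is zero for $\ell\ge C$, and equals $(N-2)/C+O(\varepsilon)$ for $\ell=C-1$. Starting from $z_0(N-2)=1-a\varepsilon$, we obtain on this diagonal
$$z_n(\ell)=1-a\varepsilon+O(\varepsilon^2)\quad(\ell\ge C),\qquad z_{M-1}(C-1)=1+(a_0-a)\varepsilon+O(\varepsilon^2).$$

On the diagonal $n+\ell=N-1$, with $\ell\ge C$,
$$(n\mu_0+1)z_n(\ell)=z_n(\ell-1)-1+n\mu_0z_{n-1}(\ell+1)^+ .$$
Induction from $n=0$ shows that these values are negative for $\ell>C$. Hence
$$((M-1)\mu_0+1)z_{M-1}(C)=(a_0-a)\varepsilon+O(\varepsilon^2).$$
Let $a^*=a_0+O(\varepsilon)$ be the largest zero in the interval, and put $R^*=N-a^*\varepsilon$. Then $z_{M-1}(C)<0$ just below $R^*$.

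At $R^*$ we have $\hat z_M(C-1)=0$. Equations (2.5) and (3.1) give
$$z_M(C-1)=\frac{N-1}{CM}\,\varepsilon+O(\varepsilon^2).$$
Since $(M-1)^2>M$,
$$\frac{(M-1)(N-1)}{CM}>\frac{N-2}{C(M-1)}=a_0 .$$
Thus (2.6) holds for small $\varepsilon$ and then small $h_0>0$. Proposition 2.9 gives (2.3), which persists on an open set by continuity. This proves Theorem 2.2.

### 3.2 Any cost ratio below one

Put $\alpha=\mu_0/\mu_2=C\mu_0\in(h_0,1)$. Choose $\beta<\alpha$ with $\beta+\beta/\alpha>1+h_0$.

For large $M$, Proposition 2.10 with $\Lambda=\infty$ gives $z_{M-1}(C)<0$ at $b=\beta M$. Lemma A.2(1) gives $z_{M-1}(C)\ge0$ at $b=M$. Let $b^*$ be the smallest zero in $(\beta M,M]$, and put $R^*=C+b^*$. By Lemma A.2(2),
$$(M-1)z_M(C-1)+b^*\ge\beta M\Big(\frac{M-1}{\alpha M+C}+1\Big)>(1+h_0)M$$
for large $M$. This is (2.6), so Proposition 2.9 proves Theorem 2.3(2).

### 3.3 Arbitrary service rates

Take the parameters of Theorem 2.4, so that $b=\beta M$, and put $\alpha=C\mu_0$. Since $\beta<\min\{1,\alpha\}$, Proposition 2.10 gives $D(0,M,0,C)<0$ for large $M$.

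Now take $q=1$ in Proposition 2.11. As $M\to\infty$,
$$\frac AB\to1-\beta,\qquad \Theta\sim\frac{\beta M}{C},\qquad I_C\sim\frac1{M\mu_0},\qquad I_\sigma=O(M^{-2}).$$
The two sides of (2.7) tend to $1-\beta$ and $\beta/\alpha$. The inequality eventually holds because $\beta>\alpha/(1+\alpha)$.

For each such $M$, some $i'$ has $D(i',M,0,C)>0$ at $h_0=0$, and hence for small $h_0>0$. This proves Theorem 2.4.

### 3.4 Arbitrarily many queue positions

Fix $q$ and a large constant $\Lambda$. Let $M=C\to\infty$, with
$$\mu_0=\frac\Lambda C,\qquad \mu_1=\frac{\Lambda^{q+1}}C,\qquad b=\beta C,\qquad \beta=1-\Lambda^{-q-1}.$$
For large $\Lambda$, we have $\beta<1-e^{-\Lambda\beta}$ and $R/C<2<\Lambda$. Proposition 2.10 gives the $q$ negative signs in Theorem 2.5.

For the positive signs, note that $A/B\le2\Lambda^{-q-1}$ and $1\le\Theta\le2$. Let $K=C+t$ with $0\le t<q$. Under $\pi^K$, the variable $K-\ell$ converges to a geometric variable with ratio $1/\Lambda$. Its tails are uniformly geometric, since
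$$\frac{\pi^K(\ell-1)}{\pi^K(\ell)}\le\frac1{(M-q)\mu_0}.$$
Therefore $I_K\to\Lambda^{-t}/(\Lambda-1)\in[\Lambda^{-q},1]$.

Proposition 2.11(2) with $\xi=1/2$ gives $\limsup I_\sigma\le4(2/\Lambda)^{q+1}$. So the left side of (2.7) has upper limit at most
$$\big(2q+2+2^{q+4}\big)\Lambda^{-q-1},$$
while the right side has lower limit at least $\Lambda^{-q}$. Thus (2.7) holds for large $\Lambda$ and then large $C$. Choose $i'$ from Proposition 2.11(1), and then a small $h_0>0$. This proves Theorem 2.5.

## 4 Numerical Analysis

The following instance can be checked by hand from (2.5). No proof depends on it. Take
$$N=5,\quad C=2,\quad \mu_0=2,\quad \mu_2=\tfrac12,\quad h_0=0.01,\quad h_2=1,\quad R=4.56 .$$
Here $z_0(3)=0.56$, $z_n(3)<0$ for $1\le n\le6$, and $z_n(4)<0$ for all $n$.

**Table 4.1.** Value differences in the limit $\mu_1\to\infty$, to five decimals.

| $n$ | $z_n(0)$ | $z_n(1)$ | $z_n(2)$ |
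|---|---|---|---|
| 0 | 2.56000 | 2.56000 | 1.56000 |
| 1 | 2.56000 | 1.89333 | 0.67111 |
| 2 | 1.96741 | 0.98963 | −0.00207 |
| 3 | 1.11043 | 0.26217 | 0.00196 |
| 4 | 0.39734 | 0.25011 | 0.00135 |
| 5 | 0.38481 | 0.24856 | 0.00047 |
| 6 | 0.38311 | 0.24736 | −0.00035 |

We have $D(i,3,0,2)\to z_{i+2}(2)$. For large $\mu_1$, the NP therefore works alone at $i=0$, waits for a GP at $i=1,2,3$, and works alone again at $i=4$.

## 5 Conclusion

Under Assumption 2.1, the long-queue theorem of LLP extends to an exact threshold rule when GPs are ample. No such theorem holds for all parameters once NPs outnumber GPs by three, and restricting only the service rates does not help. For sufficiently fast independent care, $h_0\ge h_2$ is the exact condition on the cost ratio that guarantees a threshold in every clinic.

We do not classify the staffing levels $N-C\in\{1,2\}$, or decide whether $h_0\ge h_2$ suffices for every $\mu_1\ge\mu_2$. The examples concern the structure of optimal policies. They do not show that threshold heuristics have large relative errors.

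## A Appendix

### A.1 Preliminaries for supporting results

**Lemma A.1.** *Let $w=pJ+(1-p)L$ and $w'=p'J'+(1-p')L'$, where $p,p'\in[0,1]$, $J'\le J$ and $L'\le L$. Then $w'\le w$ if either*

1. *$p'\ge p$ and $J'\le w$; or*
2. *$p'\le p$ and $w'\le J$.*

*Proof.* In the first case the claim is immediate if $L\le w$, and otherwise $J<L$. In the second it is immediate if $J\le w$, and otherwise $J>L$. In both remaining situations, $w'\le p'J+(1-p')L\le w$. ∎

**Lemma A.2.** *For $n+\ell<N$:*

1. *$R-\max\{C,n+\ell+1\}\le z_n(\ell)\le b$, with equality on the left if $n=0$.*
2. *If $\ell<C$, then $z_n(\ell)\ge b/(C(n\mu_0+1))>0$.*
3. *If $\ell\ge1$, then $z_n(\ell-1)\ge z_n(\ell)$, strictly when $\ell=C$.*

*Proof.* Here $j'=n$ and $m_n=0$ in (2.5). Use induction on $n$ and then on $\ell$. The quantity $\hat z_n(\ell)$ lies between $z_{n-1}(\ell)$ and $z_{n-1}(\ell+1)$, and is nondecreasing in both.

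For $\ell<C$, (2.5) expresses $z_n(\ell)$ as an average of $b$, $z_n(\ell-1)$ and $\hat z_n(\ell)$, with weights proportional to $1/C$, $\gamma_\ell$ and $n\mu_0$. In this case $\hat z_n(\ell)\ge0$ by induction. For $\ell\ge C$, it is an average of $z_n(\ell-1)-1$ and $\hat z_n(\ell)$. Statements 1 and 2 follow.

For Statement 3, put $\eta_n(\ell)=z_n(\ell-1)-z_n(\ell)$. Subtracting adjacent equations gives
$$
(n\mu_0+\gamma_{\ell+1})\eta_n(\ell)=\mathbb I\{\ell=C\}\frac{R-z_n(C-1)}C+\gamma_{\ell-1}\eta_n(\ell-1)+n\mu_0[\hat z_n(\ell-1)-\hat z_n(\ell)].
$$
Every term is nonnegative, and the first is positive when $\ell=C$. ∎

The next result is a weakened form of Statements 3 and 4 of Lemma A.1 in LLP. It is used only for Proposition 2.8(2).

**Lemma A.3 (LLP).** *Under Assumption 2.1, $D\le b$ in every decision state. For $i,j\ge1$,*
$$\Delta:=v(i,j-1,k,\ell+1)-v(i-1,j,k,\ell)\ge\frac{h_2}{\mu_2}+\frac{h_0\,i}{N\,d(j,k,\ell+1)} .$$

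### A.2 Proofs of supporting results

**Proof of Proposition 2.6.** For $i=0$, patients do not interact, so collaboration is optimal and $D=D^c=b$. We may therefore restrict attention to states in which all NPs are busy.

Let $e_0,e_1,e_2$ be the unit vectors. The letters $y$, $x$ and $\chi$ denote station counts of $N$, $N-1$ and $N-2$ NPs. Let $v^c$ be the cost of always collaborating. Under that policy the NPs evolve independently until the upstream queue empties, so
$$D^c(i,x+e_0)=v^c(i,x+e_1)-v^c(i,x+e_2).$$
Define $f(i,x)=D^c(i,x+e_0)^-$.

*Step 1: Statement 1.* The processes $Z_0$, $Z_2$, $Z_1$ and $1+Z_0$ are the same renewal process with stochastically decreasing initial delays. Hence
$$Z_0(t)\le_{st}Z_2(t)\le_{st}Z_1(t)\le_{st}1+Z_0(t).$$
The middle inequality makes $\mathbb E[(m-Z_2(t))^+-(m-Z_1(t))^+]$ nondecreasing in $m$. By (2.2), $D^c$ is nonincreasing in $i$, and
$$
f(i,\chi+e_0)\ge f(i,\chi+e_2)\ge f(i,\chi+e_1)\ge f(i-1,\chi+e_0),\qquad f(i,x)\ge f(i-1,x). \tag{A.1}
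$$

Call $(i,y)$ *settled* if $f(i,y-e_s)=0$ for some occupied station $s$. Mark an NP at that station. By (A.1), $f$ evaluated at the other NPs stays zero after any transition, whichever NP moves. Settled states therefore remain settled. In a settled state with $y_0\ge1$, (A.1) also gives $f(i,y-e_0)\le f(i,y-e_s)=0$. This proves Statement 1.

*Step 2: three inequalities.* Let $w(i,y)$ be the expected sum of $f$ over all future decisions when independent care is always chosen. Then $w=0$ in settled states, including those with $i=0$. For $i\ge1$,
$$w(i,y)=p(y)J(i,y)+(1-p(y))L(i,y),$$
where
$$p(y)=\frac{y_0\mu_0}{d(y)},\qquad J(i,y)=f(i,y-e_0)+w(i,y-e_0+e_1).$$
Here $L(i,y)$ is the average of $w(i-1,y-e_s+e_0)$ over $s=1,2$, with weights proportional to $y_s\mu_s$. We claim that
$$w(i,x+e_2)\le f(i,x)+w(i,x+e_1), \tag{A.2}$$
$$w(i,x+e_s)\le w(i,x+e_0)\qquad(s=1,2). \tag{A.3}$$
They are trivial for $i=0$. Use induction on $i$ and then on $x_0$, proving (A.2) first at each stage. The argument $i$ is omitted when it is unchanged.

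For (A.2), set $y=x+e_1$ and $y'=x+e_2$. Then $p(y')\ge p(y)$. A departure is more likely to come from Station 2 in $y'$ than in $y$, so the departures can be coupled with only three outcomes.

- Both come from Station 1. Apply (A.2) at $(i-1,x-e_1+e_0)$.
- Both come from Station 2. Apply (A.2) at $(i-1,x-e_2+e_0)$.
- The departure comes from Station 1 in $y$ and Station 2 in $y'$. The resulting states agree.

With (A.1), this gives $L(y')-f(x)\le L(y)$, which suffices if $x_0=0$. Otherwise write $x=\chi+e_0$. By (A.1),
$$J(y')-f(x)\le w(\chi+e_1+e_2).$$
The right side is at most $J(y)$ by (A.2) at $\chi+e_1$. It is at most $w(y)$ by (A.3) at $\chi+e_1$. Lemma A.1(1), with $w'=w(y')-f(x)$, proves (A.2).

For (A.3), set $y=x+e_0$ and $y'=x+e_s$. Then $p(y')\le p(y)$, and
$$w(y')\le f(x)+w(x+e_1)=J(y),$$
using (A.2) if $s=2$. This suffices if $p(y)=1$. Otherwise we check the other hypotheses of Lemma A.1(2).

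If $x_0=0$, then $p(y')=0$ and we may take $J'=J$. If $x=\chi+e_0$, then (A.1) and (A.3) at $\chi+e_1$ give $J(y')\le J(y)$.

To compare departures, suppose that $y$ loses a patient from Station $t$, and put $x^*=x-e_t+e_0$. The new configuration is $x^*+e_0$. Couple $y'$ so that it loses either the same patient or its extra patient. Its new configuration is $x^*+e_s$ or $x^*+e_t$. By (A.3) at $(i-1,x^*)$, we get $L(y')\le L(y)$. This proves (A.3).

*Step 3: verification.* Put $\tilde v=v^c-w$. We claim that
$$\min\{\tilde v(i,x+e_1),\tilde v(i,x+e_2)\}=v^c(i,x+e_2)-f(i,x)-w(i,x+e_1).$$
If $D^c<0$, the right side is $\tilde v(i,x+e_1)$, which is the minimum by (A.2). If $D^c\ge0$, both states are settled and both sides equal $v^c(i,x+e_2)$.

Subtracting the recursion for $w$ from that for $v^c$ now shows that $\tilde v$ solves (2.1). Thus $\tilde v=v$, and
$$D=D^c+w(i,x+e_2)-w(i,x+e_1).$$
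Statement 2 follows from (A.2) and the vanishing of $w$ on settled states. ∎

**Proof of Proposition 2.7.** When $i=0$, patients at Station 1 affect nobody else. Hence $v(0,j,k,\ell)=kR+V_j(\ell)$.

In general, $v(i,j,k,\ell)\to kR+V_{i+j}(\ell)$, by induction on the number of remaining services. If $k\ge1$, the next event is a Station 1 departure with probability tending to one, and the expected cost until that event tends to $R$. If $k=0$, equation (2.1) tends to (2.4).

Finally, subtract (2.4) at $\ell+1$ from (2.4) at $\ell$, using
$$W_n(\ell)-W_n(\ell+1)=\hat z_n(\ell)-R .$$
If $n+\ell\ge N$, the triage rates differ by $\mu_0$. This leaves the extra term $\mu_0[W_n(\ell)-V_n(\ell)]$, which equals $-m_n(\ell)$ by (2.4). ∎

**Proof of Proposition 2.8.** *Statement 1.* Put $\delta_n=z_n-z_{n-1}$ and $\hat\delta_n=\hat z_n-\hat z_{n-1}$. We prove $\delta_n(\ell)\le0$ by induction on $n$ and then on $\ell$. The induction hypothesis gives $\hat\delta_n\le0$. Subtract consecutive instances of (2.5).

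*Case 1: $n+\ell<N$.* Then
$$(n\mu_0+\gamma_{\ell+1})\delta_n(\ell)=\gamma_\ell\delta_n(\ell-1)+(n-1)\mu_0\hat\delta_n(\ell)+\mu_0[z_{n-1}(\ell+1)^+-z_{n-1}(\ell)^+].$$
By Lemma A.2, the last term is nonpositive, and it is negative when $\ell=C-1$.

*Case 2: $n+\ell=N$.* Then
$$(j'\mu_0+\gamma_{\ell+1})\delta_n(\ell)=\gamma_\ell\delta_n(\ell-1)+j'\mu_0\hat\delta_n(\ell)-m_n(\ell).$$
Here $m_n(\ell)\ge0$, because $h_0n+\ell\ge N$ and $\gamma_\ell(R-z_n(\ell-1))\le N$ by Lemma A.2(1). This is the only use of $h_0\ge1$.

*Case 3: $n+\ell>N$.* Then
$$(j'\mu_0+\gamma_{\ell+1})\delta_n(\ell)=\gamma_\ell\Big(1-\frac1{N-\ell}\Big)\delta_n(\ell-1)+j'\mu_0\hat\delta_n(\ell)-\frac{h_0}{N-\ell}<0 .$$

This proves monotonicity. Suppose now that $z_{n-1}(\ell)=z_n(\ell)=0$. Case 3 forces $n+\ell\le N$, and Lemma A.2(2) then forces $\ell\ge C$. But Case 1 gives $\delta_n(C-1)<0$, and Cases 1 and 2 carry this strict inequality up to $\ell$. This is a contradiction.

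*Statement 2.* For $i\ge1$, write $d=d(j-1,k+1,\ell)$. Subtracting two instances of (2.1) gives
$$
\begin{aligned}
d\,D(i,j,k,\ell)={}&h_1-h_2-(\mu_1-\mu_2\mathbb I\{\ell<C\})\Delta\\
&+k\mu_1D(i-1,j+1,k-1,\ell)+\gamma_\ell D(i-1,j+1,k,\ell-1)\\
&+(j-1)\mu_0\big[D(i,j-1,k,\ell+1)^+-D(i,j-1,k+1,\ell)^-\big].
\end{aligned}
$$
Put $E=b-D$. By Lemma A.3, $E\ge0$ and
$$d\,E(i,j,k,\ell)\ge k\mu_1E(i-1,j+1,k-1,\ell)+\frac{(\mu_1-\mu_2)h_0\,i}{N\,d(j,k,\ell+1)} .$$
The ratio $\mu_1/d$ is bounded away from zero for $\mu_1\ge2\mu_2$. For $k=0$, the last term therefore gives $E\ge ci$ with $c>0$ independent of $\mu_1$. Iterating the first term gives $E\ge c'(i-k)$ for general $k$, again uniformly. ∎

**Proof of Proposition 2.9.** At $R^*$ we have $\hat z_M(C)\ge0$. Equation (2.5) at $(n,\ell)=(M,C)$ gives
$$M\big((M-1)\mu_0+1\big)z_M(C)\ge(M-1)z_M(C-1)-(N-R^*)-h_0M>0 .$$
By continuity, $z_{M-1}(C)<0<z_M(C)$ just below $R^*$. Apply Proposition 2.7. ∎

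**Proof of Proposition 2.10.** Choose a small $\delta\in(0,1/2)$ and a constant $\theta\in(0,1)$ such that
$$1-e^{-\delta}>\delta/\Lambda,\qquad 1-e^{-\Lambda\beta}-\beta>\delta/\Lambda,$$
and, eventually, $\theta\lambda\ge R/C$ for $\lambda=(1-2\delta)M\mu_0$. Put $t_1=\delta/\mu_0$.

Let $(n_t,\ell_t)$ start at $(M-s-1,C+s)$ and admit every patient. Its generator is
$$\mathcal G\phi(n,\ell)=n\mu_0[\phi(n-1,\ell+1)-\phi(n,\ell)]+\gamma_\ell[\phi(n,\ell-1)-\phi(n,\ell)].$$
The process stays in the region $n+\ell<N$.

*Step 1: the typical path.* Let $\mathcal E$ be the event that $n_t\mu_0\ge\lambda$ on $[0,t_1]$ and $\ell_t>C$ on $[t_1,t_1+b]$. We show that $\mathbb P(\mathcal E^c)=e^{-\Omega(M)}$.

For some fixed $\eta\in(0,\delta)$, the concave function $M(1-e^{-\mu_0t})-t$ is eventually at least $4\eta M$ at both $t_1$ and $t_1+b$. The same bound then holds between them. In particular, $t_1+b<M$.

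For $m$ independent samples, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform empirical error above $u$ by $2e^{-2mu^2}$ (Massart, 1990). Apply it to the triage times. Dominate GP departures by a unit-rate Poisson process $S$, and apply the exponential maximal inequality to $S$. With probability $1-e^{-\Omega(M)}$,
$$|n_t-Me^{-\mu_0t}|\le\eta M,\qquad S(t)\le t+\eta M\qquad(0\le t\le M).$$
Since $\ell_t\ge N-1-n_t-S(t)$, these bounds imply $\mathcal E$ for large $M$.

*Step 2: a stopping argument.* Suppose that $z\ge0$ at the initial state. Define
$$\phi(n,\ell)=z_n(\ell)^+-\theta(C-\ell)^+\le b .$$
Wherever $z_n(\ell)\ge0$, equation (2.5) gives $\mathcal Gz^+\ge-r_\ell$. At such states, $\mathcal G\phi\ge1$ if $\ell>C$. Also $\mathcal G\phi\ge1-\theta$ if $\ell=C$, or if $\ell<C$ and $n\mu_0\ge\lambda$.

Let $T$ be the earliest of three times: $t_1+b$, the first time that $z<0$, and the first time that both $\ell<C$ and $n\mu_0<\lambda$. Put
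$$X=\int_0^T\mathcal G\phi(n_t,\ell_t)\,dt-\phi(n_T,\ell_T).$$
Dynkin's formula gives $\mathbb EX=-\phi(n_0,\ell_0)\le0$.

On every path, $X\ge(1-\theta)(T\wedge t_1)-b$. On $\mathcal E$, the term $-b$ can be dropped. Indeed, either $z<0$ at $T$, so that $\phi\le0$ there, or $T=t_1+b$ and the integral over $[t_1,T]$ is at least $b$. Therefore
$$0\ge(1-\theta)\,\mathbb E[T\wedge t_1]-b\,e^{-\Omega(M)} .$$
The first jump has rate $O(M)$, and $t_1$ is bounded away from zero. Hence $\mathbb E[T\wedge t_1]=\Omega(1/M)$, a contradiction for large $M$. So $z_{M-s-1}(C+s)<0$, as required. ∎

**Proof of Proposition 2.11.** *Step 1: the long-queue limit.* With $h_0=0$, we have $v(i,\cdot)=\mathcal Tv(i-1,\cdot)$, where $\mathcal T$ optimizes until the next departure and does not depend on $i$.

From any configuration and under any policy, the configuration after $N$ departures is $(N,0,0)$ with probability at least some $\rho>0$. To see this, let departures precede triage completions whenever $k+\ell\ge1$. Thus $\mathcal T^N$ contracts the span seminorm by a factor $1-\rho$. It follows that $v(i,\cdot)-v(i,N,0,0)$ converges to a function $u$ with $\mathcal Tu=u+g$ for a constant $g$.

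Define
$$a=\frac{h_1-\mu_1g}{\mu_0+\mu_1},\qquad \kappa=\mu_0a,\qquad U(k,\ell)=u(N-k-\ell,k,\ell)-a(k+\ell).$$
With $j=N-k-\ell$, the limiting form of (2.1) is
$$
\begin{aligned}
0={}&F(\ell)+j\mu_0\big[\min\{U(k+1,\ell),U(k,\ell+1)\}-U(k,\ell)\big]\\
&+k\mu_1[U(k-1,\ell)-U(k,\ell)]+\gamma_\ell[U(k,\ell-1)-U(k,\ell)],
\end{aligned}\tag{A.4}
$$
where
$$F(\ell)=\kappa\Big(N-\ell+\frac{\gamma_\ell}{\mu_1}\Big)+\ell-R\gamma_\ell .$$
The choice of $a$ has removed $k$ from the cost. Moreover,
$$D(i,N-\ell,0,\ell)\to U(1,\ell)-U(0,\ell+1).$$

*Step 2: $U$ is nondecreasing in $k$.* Suppose that $P(k,\ell)=U(k+1,\ell)-U(k,\ell)$ has a negative minimum at $(k,\ell)$. Subtract (A.4) at $(k,\ell)$ from (A.4) at $(k+1,\ell)$.

Each transition common to the two states contributes a nonnegative amount, by minimality. For triage completions, this uses the fact that a difference of minima is at least the smaller of the corresponding differences. The extra Station 1 service contributes $-\mu_1P$, and the extra triage service contributes at least $-\mu_0P$. This gives $0\ge-(\mu_0+\mu_1)P>0$, a contradiction. So $P\ge0$.

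*Step 3: Statement 1.* For a law $\nu$ of $\ell$, put
$$\Psi(\nu)=\frac{\mathbb E_\nu[R\gamma_\ell-\ell]}{\mathbb E_\nu[N-\ell+\gamma_\ell/\mu_1]} .$$
Replace the minimum in (A.4) by the action of the rule defining $\sigma$, and average under $\sigma$. This gives $\mathbb E_\sigma F\ge0$, or $\kappa\ge\Psi(\sigma)$.

Suppose that $U(1,\ell)\le U(0,\ell+1)$ for some $\ell<C+q$, and let $K$ be the least such $\ell$. Average (A.4) at $k=0$ under $\pi^K$. Detailed balance cancels all terms except
$$0=\mathbb E_{\pi^K}F+\pi^K(K)(N-K)\mu_0P(0,K).$$
By Step 2, $\kappa\le\Psi(\pi^K)$. Hence $\Psi(\sigma)\le\Psi(\pi^K)$.

On laws supported in $\{0,\dots,C\}$, $\Psi$ is an increasing function of the mean of $\ell$. If $K<C$, we may therefore replace $K$ by $C$ in this inequality.

For any law supported in $\{0,\dots,C+q\}$, with $I=\mathbb E(C-\ell)^+$,
$$1-\Psi=\frac{A+\Theta I}{B+I\,(1-\mu_2/\mu_1)-\mathbb E(\ell-C)^+}.$$
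Since $A,\Theta>0$, we obtain
$$\frac{A+\Theta I_\sigma}{B-q}\ge1-\Psi(\sigma)\ge1-\Psi(\pi^K)\ge\frac{A+\Theta I_K}{B+I_K}.$$
Cross-multiplication contradicts (2.7). So the limit of $D(i,N-\ell,0,\ell)$ is positive for every $\ell<C+q$.

*Step 4: Statement 2.* Under $\sigma$ we have $k\ge M-q-j$. Balancing the flow between consecutive values of $j$ gives
$$(m+1)\mu_0\,\sigma(j=m+1)\ge(M-q-m)\mu_1\,\sigma(j=m).$$
Choose $\xi<\xi'<\mu_1/(\mu_0+\mu_1)$. For large $M$ and $m\le\xi'M$, consecutive probabilities grow by at least a fixed factor greater than one. Thus
$$\varepsilon_M:=\sigma(j<\xi M)=e^{-\Omega(M)} .$$

Write $\sigma_m=\sigma(\ell=m)$. For $1\le m\le C+q$, balancing the flow between $\ell=m-1$ and $\ell=m$ gives
$$\xi M\mu_0(\sigma_{m-1}-\varepsilon_M)\le\gamma_m\sigma_m\le\sigma_m .$$
Iteration yields $\sigma_{C-s}\le\zeta^{q+s}+2\varepsilon_M$. Multiplying by $s$ and summing over $1\le s\le C$ gives $I_\sigma\le4\zeta^{q+1}+2C^2\varepsilon_M$. ∎
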